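# UNIFORMLY ADAPTIVE ESTIMATION FOR LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Adaptive estimators of regression slopes are efficient at each error law, but not uniformly. We show that uniformity is regained when the number $p$ of slopes is large. Take Euclidean loss, $\limsup p/n<1$, and i.i.d. regressors with known covariance and bounded kurtosis. If $p^2/n\to\infty$, one estimator asymptotically matches the best estimator that knows the error law and has $n-o(n)$ observations, uniformly over all laws for which variance times Fisher information is at most a given $B>1$. For Gaussian regressors this growth condition is necessary, and when $p^2/n\to0$ least squares is asymptotically minimax for relative mean squared error. For Gaussian regressors finite information can also be dispensed with: not knowing a unimodal error density with a bounded logarithmic moment costs at most $O(n^{1/3})$ additional regressors. The estimators are not computationally practical.

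**1. Introduction.** Stein (1956) asked when a parameter can be estimated as accurately without knowledge of the error law $F$ as with it. For the center of a symmetric law the question was answered by Beran (1974), Sacks (1975) and Stone (1975). Bickel (1982) treated the slopes $\gamma\in\mathbf R^p$ of the linear model

$$y_i=\alpha+x_i'\gamma+u_i,\qquad i=1,\dots,n, \tag{1.1}$$

with i.i.d. errors and no symmetry. Portnoy and Koenker (1989) reached the same efficiency with a weighted average of regression quantiles, assuming of $F$ only that its Fisher information $I(F)$ is finite and nonzero.

Two gaps remain in this theory. First, $F$ is held fixed as $n$ grows, and the convergence cannot in general be uniform [Klaassen (1978); see Ritov and Bickel (1990) for related phenomena]. There need therefore be no sample size at which ignorance of $F$ is known to be harmless. Second, laws with infinite information are excluded. For two of them, the uniform and the exponential, the simulations of Portnoy and Koenker show efficiencies below 0.2 relative to maximum likelihood.

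Later work has changed the benchmark or compared rates. Gupta, Lee and Price (2023) attain the information of a smoothed version of a symmetric $F$ in finite samples. Compton and Valiant (2025) obtain oracle rates for location, up to logarithms, for mixtures of symmetric log-concave laws, and show that this is impossible for all symmetric unimodal laws. Further rate results under symmetry and shape constraints are due to Wang and Gao (2026) and, for regression, Compton and Schramm (2026). Feng, Kao, Xu and Samworth (2024) adapt to the best convex loss, with $p$ and $F$ fixed. When $p$ is proportional to $n$, Bean, Bickel, El Karoui and Yu (2013) and Barbier et al. (2019) describe optimal procedures or risks for known error laws.

In this paper we keep Stein's benchmark, the best estimator that knows $F$, and require that it be matched with constant one, uniformly in $F$. We determine exactly how large $p$ must be for this to be possible. The conditions run opposite to those of Huber (1973) and Portnoy (1985), which restrict $p$ from above. Section 2 constructs the estimators for a general class of error laws, and Section 3 verifies its hypothesis for the classes of interest. Section 4 proves necessity, and Section 5 records the limitations of the method.

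Write $|\cdot|$ for the Euclidean norm, $\sigma^2$ for the error variance, and $Z$ for a standard normal variable, with density $\phi$. We allow $p=p_n\ge1$ and assume in asymptotic statements that $\limsup p/n<1$.

CONDITION X. The $x_i$ are i.i.d., independent of the errors, with mean zero and identity covariance. For a constant $\kappa$ not depending on $n$, $E(v'x_i)^4\le\kappa|v|^4$ for all $v$.

The design is called *Gaussian* if $x_i\sim N(0,I_p)$. For a possibly randomized estimator $T$ of $\gamma$, put

$$R(T,F,r)=\sup_{\alpha,\gamma}P\{|T-\gamma|>r\},\qquad R^*_{n,p}(F,r)=\inf_TR(T,F,r). \tag{1.2}$$

The estimators in the infimum may depend on $F$, on $r$ and on the law of the design. We call $T_n$ *uniformly adaptive* over a class $\mathbf F$ if there are $\varepsilon_n\to0$, $n'\sim n$ and $p'\sim p$ such that, for large $n$,

$$R\big(T_n,F,(1+\varepsilon_n)r\big)\le R^*_{n',p'}(F,r)+\varepsilon_n\quad\text{for all }F\in\mathbf F,\ r>0. \tag{1.3}$$

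We allow $p'\ne p$ only for Gaussian designs. With $p'=p$, (1.3) is a uniform version of Pitman efficiency one.

We consider two kinds of classes. For $\nu\ge2$, let $\mathbf F_\nu(B)$ consist of the laws with

$$I(F)\,\big(E|u-Eu|^\nu\big)^{2/\nu}\le B\,\big(E|Z|^\nu\big)^{2/\nu}.$$

In particular $\mathbf F_2(B)=\{\sigma^2I(F)\le B\}$. No symmetry or shape is assumed. Let $\mathbf U(B)$ consist of the laws having a unimodal density, with a mode $a$, such that $E\log^4(|u-a|/s)\le B$ for some $s>0$. These densities may have jumps or poles. For suitable $B$ they include the uniform, exponential, Cauchy and lognormal.

For Gaussian designs, Corollary 3.1 and Theorem 4.1 give the following, where $B_0=2E\log^4|Z|$.

| Class | Uniform adaptation is possible if and only if |
|---|---|
| $\mathbf F_2(B)$, $B>1$ | $p/n^{1/2}\to\infty$ |
| $\mathbf F_\nu(B)$, $B>1$ | $p/n^{(\nu+2)/(3\nu+2)}\to\infty$ |
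| $\mathbf U(B)$, $B\ge B_0$ | $p/n^{1/3}\to\infty$ |

In the first two rows sufficiency holds with $p'=p$, for every design satisfying Condition X. In the last row it holds with $n'=n$.

**2. Construction of the estimators.** We never evaluate $R^*$. Instead we construct a list of estimates, one of which is as good as the oracle's, and then select from the list. The length of the list depends on how well a single density on $\mathbf R^n$ can stand in for every error law in the class. This is the redundancy of universal coding; see Yang and Barron (1999).

CONDITION R. There is a class $\mathbf G$ of densities such that each $F\in\mathbf F$ is the law of $a+2^jU$, where $a\in\mathbf R$, $j\in\mathbf Z$ and $U$ has a density in $\mathbf G$. There are a nondecreasing sequence $D_n\ge\log n$ and probability densities $q_n$ on $\mathbf R^n$ such that:

(R1) $\mathrm{KL}(f^{\otimes n}\|q_n)\le D_n$ for all $f\in\mathbf G$, where KL is Kullback–Leibler divergence.

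(R2) Uniformly over $\mathbf G$, $nP\{|U|>2^n\}\to0$ and $\sup_xP\{|U-x|\le2^{-n}\}\to0$.

THEOREM 2.1. *Assume Conditions X and R, with $D_n=o(p)$, and suppose $\sigma^2I(F)$ is bounded on $\mathbf F$. Then there is an estimator that is uniformly adaptive over $\mathbf F$, with $p'=p$.*

For Gaussian designs neither moments nor finite information are needed, and we also obtain a confidence ball of oracle radius.

THEOREM 2.2. *Assume a Gaussian design and Condition R. Let $0<\varepsilon\le\frac14$ and $k=\lceil60D_n/\varepsilon^3\rceil$. For $n\ge n_0(\varepsilon,\mathbf F)$ and every $p\le n-k-2$, there are a randomized estimator $T_n$ and a data-dependent radius $\rho_n$ such that, for all $\alpha$ and $\gamma$:*

(i) *$P\{|T_n-\gamma|\le\rho_n\}\ge1-2/n$ for every error law, whether in $\mathbf F$ or not.*

(ii) *For all $F\in\mathbf F$ and $r>0$,*
$$P\{\max(|T_n-\gamma|,\rho_n)>(1+3\varepsilon)r\}\le R^*_{n,p+k}(F,r)+2\varepsilon.$$

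*Hence, if $D_n=o(p)$, there is a uniformly adaptive estimator with $n'=n$.*

Resolving a list with a little side information is a device from coding theory [Guruswami (2003)], also used in robust estimation [Charikar, Steinhardt and Valiant (2017)]. The point of the first lemma is that the list can be made to lose essentially nothing in radius, at all radii at once. Let $X$ be the $n\times(p+1)$ matrix with rows $(1,x_i')$.

LEMMA 2.1. *Assume Condition R, $0<\varepsilon<1$ and $p\le n-2$. Let $X$ have any distribution, independent of $u$. There is a list of at most $M=\exp(4D_n/\varepsilon)$ estimators $\hat\gamma_l$ such that, for $n\ge n_0(\varepsilon,\mathbf F)$, all $F\in\mathbf F$ and all $r,\alpha,\gamma$,*

$$P\Big\{\min_l|\hat\gamma_l-\gamma|>(1+\varepsilon)r\Big\}\le R^*_{n,p}(F,r)+\varepsilon. \tag{2.1}$$

*When $X$ has full rank, the errors $\hat\gamma_l-\gamma$ are functions of $(X,u)$ alone.*

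PROOF. If $X$ is not of full rank, take the list $\{0\}$. Otherwise let $\hat\gamma$ be the least squares slope, $e$ the residual vector and $\xi=\hat\gamma-\gamma$. Given $X$, both $e$ and $\xi$ are linear in $u$ and are unchanged when a constant is added to the errors.

Let $\bar Q$ be the infinite measure for $u$ with density

$$\bar q(u)=\sum_{j\in\mathbf Z}2^{-jn}q_n(2^{-j}u).$$

Since $e\ne0$ almost everywhere, summing over $j$ gives

$$\bar Q\{2^i\le|e|<2^{i+1}\}=1\quad\text{for every }i\in\mathbf Z. \tag{2.2}$$

Thus the marginal density of $e$ under $\bar Q$ is finite almost everywhere. Let $\Pi=\Pi_{X,e}$ be the conditional law of $\xi$ given $e$ under $\bar Q$. Where the marginal density is zero or infinite, put $\Pi=N(0,I_p)$. In all cases $\Pi$ has a density.

Put $\Lambda=2D_n/\varepsilon$ and $\tau=e^{-2\Lambda}=1/M$. Enumerate the closed balls with rational center and radius in $\{(1+\varepsilon)^i:i\in\mathbf Z\}$. Choose balls successively as follows. A ball is *eligible* if its part outside the balls already chosen has $\Pi$-mass greater than $\tau$. Take the first eligible ball of smallest radius, and stop when none is eligible. A smallest radius exists because $\Pi$ has a density. At most $M$ balls are chosen, their radii are nondecreasing, and their centers $c_l$ are measurable functions of $(X,e)$. Set $\hat\gamma_l=\hat\gamma-c_l$.

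Given $r$, take a grid radius $\rho\in[r,(1+\varepsilon)r]$, and let $S_\rho$ be the union of the chosen balls of radius at most $\rho$. By construction, every ball $A$ with rational center and radius $\rho$ satisfies

$$\Pi(A\setminus S_\rho)\le\tau. \tag{2.3}$$

If $\xi\in S_\rho$, then $\min_l|\hat\gamma_l-\gamma|\le\rho$.

Now fix $F\in\mathbf F$. By Lemma A.1 there is such a ball $A=A(X,e)$, chosen measurably, for which

$$P\{X\text{ has full rank},\ \xi\in A\}\ge1-R^*_{n,p}(F,r)-1/n. \tag{2.4}$$

We may take $u_i=2^jU_i$ as in Condition R. Let $E_1$ be the event that the true density of $u$ is at most $e^\Lambda\bar q(u)$. The negative part of a log likelihood ratio has mean at most 1. So (R1) and Markov's inequality give
$$P(E_1^c)\le(D_n+1)/\Lambda=\varepsilon/2+o(1).$$

Let $E_2=\{2^{j-2n}\le|e|<2^{j+2n}\}$. We have $|w'u|\le|e|\le|u|$ for any unit vector $w$ orthogonal to the columns of $X$. Some coordinate has $|w_i|\ge n^{-1/2}\ge2^{-n}$. Conditioning on the other errors and using (R2), we obtain $P(E_2^c\mid X)=o(1)$, uniformly in $X$ and $F$.

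Finally, by (2.2) and (2.3),

$$P\{\xi\in A\setminus S_\rho,\ E_1,\ E_2\mid X\}\le e^\Lambda\,\bar Q\{\xi\in A\setminus S_\rho,\ E_2\}\le4n\tau e^\Lambda\le4/n.$$

Subtracting these three probabilities from (2.4) proves (2.1). □

The first selection rule is a median-of-means tournament, in the manner of Lugosi and Mendelson (2020).

LEMMA 2.2. *Assume Condition X and $\sigma<\infty$. Suppose we are given at most $M$ fixed vectors and $m$ observations from (1.1). Let $G$ be the least odd integer not less than $16\log M+8\log n$, and let $w=\lfloor m/(2G)\rfloor$. There are an absolute constant $C$ and a rule, not depending on $F$, that selects one of the vectors, $T$, so that if $w\ge C\kappa$, then with probability at least $1-1/n$,*

$$|T-\gamma|\le\big(1+C\sqrt{\kappa/w}\big)\min_a|a-\gamma|+C\sigma/\sqrt w,$$

*where the minimum is over the given vectors.*

PROOF. Take differences of disjoint pairs of observations and divide by $\sqrt2$. This gives independent copies of $\tilde y=\tilde x'\gamma+\tilde u$. Here $\tilde u$ has mean zero and variance $\sigma^2$, and $\tilde x$ satisfies Condition X with constant $2\kappa$. For two of the vectors, $a$ and $b$, put $\ell_a=|a-\gamma|$, $\ell_b=|b-\gamma|$, $s=\ell_a+\ell_b$ and

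$$Y_{ab}=(\tilde y-\tilde x'a)^2-(\tilde y-\tilde x'b)^2=\tilde x'(b-a)\,\{2\tilde u+\tilde x'(2\gamma-a-b)\}.$$

Then $EY_{ab}=\ell_a^2-\ell_b^2$ and $EY_{ab}^2\le4\sigma^2s^2+2\kappa s^4$.

Let $\hat Y_{ab}$ be the median of the averages of $Y_{ab}$ over $G$ disjoint blocks of size $w$. By the inequalities of Chebyshev and Hoeffding, outside an event of probability $M^2e^{-G/8}\le1/n$, all pairs satisfy

$$|\hat Y_{ab}-(\ell_a^2-\ell_b^2)|\le2w^{-1/2}\big(2\sigma s+\sqrt{2\kappa}\,s^2\big).$$

Say that $a$ beats $b$ if $\hat Y_{ab}<0$, breaking ties by index. If $a$ beats $b$, division by $s$ gives

$$\ell_a-\ell_b\le4\sigma/\sqrt w+2\sqrt{2\kappa/w}\,(\ell_a+\ell_b). \tag{2.5}$$

Let $T$ be a vector with the most wins. Every other vector is beaten by $T$ or by a vector that $T$ beats, since otherwise it would have more wins than $T$. At most two applications of (2.5) complete the proof. □

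PROOF OF THEOREM 2.1. Fix a small $\varepsilon>0$, and put $m=\lceil\varepsilon n\rceil$ and $n'=n-m$. Form the list of Lemma 2.1 from the first $n'$ observations. Select from it by Lemma 2.2, using the other $m$. Since $G=O(D_n)=o(p)$, we have $w\to\infty$ and $n/(pw)\to0$. We claim that, for large $n$,

$$R(T,F,(1+2\varepsilon)r)\le R^*_{n',p}(F,r)+2\varepsilon\quad\text{for all }F\in\mathbf F,\ r>0.$$

If $8nI(F)r^2/p\le\varepsilon$, the right side exceeds 1 by Lemma A.2(a). Otherwise

$$\frac{\sigma^2}{wr^2}\le\frac{8\sigma^2I(F)}{\varepsilon}\,\frac n{pw}\to0$$

uniformly, and the claim follows from the two lemmas. Now let $\varepsilon$ decrease to zero sufficiently slowly. □

The second selection rule uses no fresh observations. It appends artificial regressors, whose coefficients are known to be zero, and reads the error of each candidate from its estimates of those coefficients. Artificial regressors have been used to tune variable selection by Wu, Boos and Stefanski (2007).

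PROOF OF THEOREM 2.2. Append $k$ independent standard normal coordinates to each $x_i$, giving an $n\times(p+k)$ matrix $X_+$. Draw an independent Haar orthogonal matrix $\Omega$ of order $p+k$, and put $\tilde X=X_+\Omega$. Then $\tilde X$ is a Gaussian design, and $(\tilde X,u)$ is independent of $\Omega$. The responses follow (1.1) with regressors $\tilde X$ and slope $\tilde\gamma=\Omega'(\gamma',0')'$.

Apply Lemma 2.1 to $(\tilde X,y)$, obtaining estimates $\tilde\gamma+\Delta_l$. The $\Delta_l$ are functions of $(\tilde X,u)$, so they are independent of $\Omega$. The vectors

$$\Omega(\tilde\gamma+\Delta_l)=(\gamma',0')'+\Omega\Delta_l$$

are observable. Let $V_l$ be $(p+k)/k$ times the sum of squares of the last $k$ coordinates of the $l$th vector.

For a uniform point on the unit sphere of $\mathbf R^{p+k}$, this rescaled sum of squares lies outside $[1-\varepsilon,1+\varepsilon]$ with probability at most $2e^{-k\varepsilon^2/12}$ [Dasgupta and Gupta (2003), Lemma 2.2]. Condition on $(\tilde X,u)$. Whatever the error law, outside an event of probability $2Me^{-k\varepsilon^2/12}\le2/n$,

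$$(1-\varepsilon)|\Delta_l|^2\le V_l\le(1+\varepsilon)|\Delta_l|^2\quad\text{for all }l. \tag{2.6}$$

Let $T_n$ consist of the first $p$ coordinates of the vector with the smallest $V_l$, and put $\rho_n^2=\min_lV_l/(1-\varepsilon)$. Under (2.6),

$$|T_n-\gamma|\le\rho_n\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{1/2}\min_l|\Delta_l|.$$

This proves (i). Since $(1+\varepsilon)^{3/2}(1-\varepsilon)^{-1/2}\le1+3\varepsilon$, (2.1) gives (ii). The last assertion follows on letting $\varepsilon\to0$ so slowly that $k=o(p)$ and $n\ge n_0(\varepsilon,\mathbf F)$. □

**3. The redundancy of the error classes.** To obtain exact thresholds we need bounds on $D_n$ with no logarithmic factors. Put $\omega_\nu=(\nu+2)/(3\nu+2)$.

THEOREM 3.1. *Condition R holds for $\mathbf F_\nu(B)$ with $D_n=O(n^{\omega_\nu})$, and for $\mathbf U(B)$ with $D_n=O(n^{1/3})$.*

We use two elementary facts. First, let $\mathbf H$ be a finite family of densities and let $q_n$ be the average of their $n$-fold products. Then

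$$\mathrm{KL}(f^{\otimes n}\|q_n)\le\log\#\mathbf H+n\min_{g\in\mathbf H}\mathrm{KL}(f\|g). \tag{3.1}$$

Second, if $f$ is a density with respect to any measure and $\bar f\ge f$ is integrable, then

$$\mathrm{KL}\Big(f\,\Big\|\,\bar f\Big/\!\int\bar f\Big)\le\int\{f\log(f/\bar f)-f+\bar f\}\le3\int\big(\bar f^{1/2}-f^{1/2}\big)^2. \tag{3.2}$$

Both steps use $\log t\le t-1$. For the second, put $t=(f/\bar f)^{1/2}\le1$ and note that $2t^2\log t-t^2+1\le(1-t)^2(1+2t)$.

PROOF OF THEOREM 3.1. Constants $C$ depend only on $\nu$ and $B$.

*The class $\mathbf F_\nu(B)$.* Let $\mathbf G$ consist of its members with mean zero and $1\le(E|U|^\nu)^{1/\nu}<2$. They have $I(F)\le C$ and $\sup f\le\int|f'|\le I(F)^{1/2}$, so (R2) holds.

Put $h=n^{-\nu/(3\nu+2)}$ and $N=\lceil n^{\omega_\nu}\rceil$, so that $nh^2\le N$ and $(Nh)^{-\nu}\le h^2$. For $c\in\mathbf Z$, let $\pi_c$ be the mass of $[ch,(c+1)h)$, and let $f_h$ be the histogram with these masses.

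The uniform law on an interval of length $h$ satisfies the logarithmic Sobolev inequality
$$E\{s^2\log(s^2/Es^2)\}\le h^2E(s')^2.$$
This follows from the Gaussian inequality of Gross (1975) on composing with the normal distribution function. Applying it to $s=f^{1/2}$ on each cell gives

$$\mathrm{KL}(f\|f_h)\le Ch^2. \tag{3.3}$$

The triangle inequality in $L^2$ and the moment bound give, respectively,

$$\sum_c\big(\pi_{c+1}^{1/2}-\pi_c^{1/2}\big)^2\le\int\{s(x+h)-s(x)\}^2dx\le Ch^2,\qquad\sum_c(|c|/N)^\nu\pi_c\le Ch^2. \tag{3.4}$$

Define
$$w_c=\max(1,|c|/N)^{1/2},\qquad\delta_c^2=\frac{h^2}{Nw_c^3},\qquad z_c=\lfloor\pi_c^{1/2}/\delta_c\rfloor.$$
Then $\bar\pi_c=(z_c+1)^2\delta_c^2\ge\pi_c$ and $\sum(\bar\pi_c^{1/2}-\pi_c^{1/2})^2\le\sum\delta_c^2\le Ch^2$. By (3.2), (3.3) and the chain rule for KL, the histogram $g_z$ with masses proportional to $\bar\pi_c$ has $\mathrm{KL}(f\|g_z)\le Ch^2$.

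It remains to count the sequences $z$. Put $v_c=z_c$ for $|c|\ge N$ and $v_c=z_c-z_{c-1}$ for $|c|<N$. The integer sequence $v$ determines $z$. For $|c|\ge N$ we have $w_cv_c^2\le Nh^{-2}(|c|/N)^2\pi_c$. For $|c|<N$ we have $v_c^2\le2+2Nh^{-2}(\pi_c^{1/2}-\pi_{c-1}^{1/2})^2$. So (3.4) gives $\sum w_cv_c^2\le CN$. The number of such sequences is at most

$$e^{CN}\prod_c\sum_{i\in\mathbf Z}e^{-w_ci^2}\le\exp\Big(CN+3\sum_ce^{-w_c}\Big)=e^{O(N)}.$$

By (3.1), (R1) holds with $D_n=O(N+nh^2)=O(n^{\omega_\nu})$.

*The class $\mathbf U(B)$.* Let $\mathbf G$ consist of the densities unimodal about zero with $E\log^4|U|\le8(B+1)$. Unimodality gives $P\{|U-x|\le t\}\le P\{|U|\le2t\}$, so (R2) follows from Markov's inequality.

The two half-lines are treated alike. On $S_j=[2^j,2^{j+1})$, $j\in\mathbf Z$, monotonicity gives

$$f\le2^{1-j}P\{U\in S_{j-1}\}\le2^{-j}a_j,\qquad a_j=C(1+|j|)^{-4}.$$

For any probability measure $Q$, the monotone functions with values in $[0,1]$ are covered by $\exp(C/\delta)$ brackets of size $\delta$ in $L^2(Q)$ [van der Vaart and Wellner (1996), Theorem 2.7.5]. If $na_j>1$, apply this to $(2^jf/a_j)^{1/2}$, with $Q$ uniform on $S_j$ and $\delta=(na_j)^{-1/3}$. We obtain $\exp\{C(na_j)^{1/3}\}$ functions $\bar f$ on $S_j$, one of which satisfies

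$$\bar f\ge f,\qquad n\int_{S_j}\big(\bar f^{1/2}-f^{1/2}\big)^2\le(na_j)^{1/3}.$$

If $na_j\le1$, the single function $\bar f=2^{-j}a_j$ has the same two properties. Since $\sum_ja_j^{1/3}<\infty$, (3.1) and (3.2) give $D_n=O(n^{1/3})$. □

COROLLARY 3.1. (i) *Under Condition X, if $p/n^{\omega_\nu}\to\infty$, one estimator is uniformly adaptive over $\mathbf F_\nu(B)$ for every $B$, with $p'=p$.*

(ii) *For Gaussian designs, if $p/n^{1/3}\to\infty$, one estimator is uniformly adaptive over $\mathbf U(B)$ for every $B$, with $n'=n$.*

PROOF. For fixed $B$, combine Theorem 3.1 with Theorems 2.1 and 2.2. The classes increase with $B$, so we may let $B$ grow sufficiently slowly with $n$. □

**4. Necessity of the growth conditions.** Write $\mathrm{MSE}(T,F)=\sup_{\alpha,\gamma}E|T-\gamma|^2$, and let $\mathrm{MSE}^*(F)$ be its infimum over $T$.

THEOREM 4.1. *Let the design be Gaussian.*

(i) *If $B>1$ and $\liminf p/n^{\omega_\nu}<\infty$, no estimator is uniformly adaptive over $\mathbf F_\nu(B)$.*

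(ii) *If $B\ge B_0$ and $\liminf p/n^{1/3}<\infty$, no estimator is uniformly adaptive over $\mathbf U(B)$.*

(iii) *If $B>1$ and $p^2/n\to0$, then*
$$\inf_T\ \sup_{F\in\mathbf F_2(B)}\frac{\mathrm{MSE}(T,F)}{\mathrm{MSE}^*(F)}\to B,$$
*and least squares attains this limit.*

We perturb a nearly normal density by ripples that are wide enough for the oracle to use but too numerous to be learned. Passing to a subsequence, we may assume $p/n\to0$.

Fix a nonzero smooth function $g$ supported in $(0,1)$, with $\int x^ig(x)\,dx=0$ for $i=0,1,2$. Fix $0<J\le B$, $0<\theta\le\frac12$ and a small $\eta>0$. Constants implied by $O$ and $\asymp$ depend only on $g$, $\nu$ and $B$. Statements hold for large $n$. The $o(1)$ terms may depend on $J,\theta,\eta$, but are uniform in the vector $t$ below.

Put $K=\lceil\eta\theta^{3/2}(n/p)^{1/2}\rceil$, which tends to infinity. There are two cases.

*Case F.* $L=\lceil(\eta^3K^2)^{1/\nu}\rceil$, $m=\eta JL^{-\nu}$, $b=m/L$ and $f_0(x)=(1-m)\phi(x)+b\phi(x/L)$.

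*Case U.* $L=b=1$, $m=0$ and $f_0=\phi$.

In both cases, on $[L-\frac12,2L+\frac12]$ we have $f_0\asymp b$, and the first two derivatives of $f_0$ are $O(b)$. In Case F this holds because $L\to\infty$ and $b$ decreases only as a power of $L$. For $t\in[-1,1]^{KL}$ define

$$d_t(x)=\lambda\sum_{j=KL}^{2KL-1}t_j\,g(Kx-j),\qquad f_t=f_0+d_t.$$

Here $\lambda>0$ is chosen so that $\int(d_t')^2/f_0=J$ when $t$ is a vector of signs. These choices give

$$\lambda^2K^2L/b\asymp J,\qquad\lambda/b=O(\eta),\qquad L\le\eta K,\qquad\lambda L^2\to0. \tag{4.1}$$

In particular $f_t=(1+O(\eta))f_0$ and $\int|d_t|=O(\lambda L)=o(1)$. For small $\eta$, $f_t$ is a positive density with mean zero, variance $1-m+mL^2\le1+\eta J$, and fourth moment $O(L^2)=O(\theta n)$.

LEMMA 4.1. *For all $t$,*
$$I(f_t)\le1+(1+O(\eta))\int(d_t')^2/f_0+o(1).$$
*In Case F, $f_t\in\mathbf F_\nu(B)$ provided $1+J+C\eta J<B$, where $C$ depends only on $g$, $\nu$ and $B$. In Case U, $f_t\in\mathbf U(B_0)$ provided $J$ is small.*

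PROOF. Put $\psi_0=-f_0'/f_0$ and $d=d_t$. Then $-f_t'/f_t=\psi_0-(d'+\psi_0d)/f_t$, so

$$I(f_t)=\int\psi_0^2f_t-2\int\psi_0(d'+\psi_0d)+\int(d'+\psi_0d)^2/f_t.$$

Both $\psi_0$ and $\psi_0'$ are bounded on the support of $d$. The first term is $I(f_0)+o(1)$, and $I(f_0)\le1$ by convexity of Fisher information. The second term is $o(1)$ after integration by parts. In the third, $\int\psi_0^2d^2/f_0=o(1)$. This proves the bound.

In Case F, $E|u|^\nu\le(1+O(\eta J))E|Z|^\nu$, which gives the second assertion. In Case U, $|d'|=O(J^{1/2})$, while $\phi'$ is negative and bounded away from zero on $[1,2]$. So $f_t$ is unimodal for small $J$, and $f_t\le2\phi$. □

LEMMA 4.2. *Let $t$ be a uniformly random sign vector, $q(u)=E_t\prod_if_t(u_i)$ and $\bar I=n^{-1}\sum_iE_q(\partial_i\log q)^2$. If*

$$s_n\equiv nJ/(K^3L)\le\eta^2, \tag{4.2}$$

*then $\bar I\le1+O(\eta J)+o(1)$.*

PROOF. Let $\bar t$ be the conditional mean of $t$ given all errors except $u_i$. Since $f_t$ is affine in $t$, the conditional density of $u_i$ is $f_{\bar t}$. Hence $\bar I=EI(f_{\bar t})$.

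Now $E\bar t_j^{\,2}=Et_j\bar t_j$. This is at most the total variation distance between the laws of the errors given $t_j=1$ and given $t_j=-1$. Changing one sign moves $f_t$ by $O(\lambda^2/(bK))=O(s_n/n)$ in squared Hellinger distance. By subadditivity over observations and convexity, $E\bar t_j^{\,2}=O(s_n^{1/2})=O(\eta)$. The ripples have disjoint supports, so $E\int(d_{\bar t}')^2/f_0=O(\eta J)$. Apply Lemma 4.1. □

LEMMA 4.3. *Let $t$ be a known sign vector, $n'\sim n$ and $p'\sim p$. In the model with $n'$ observations, $p'$ slopes and error density $f_t$, there is an estimator $T^\circ$ whose error law is free of $(\alpha,\gamma)$ and for which*

$$E|T^\circ-\gamma|^2\le\frac pn\,v_n,\qquad v_n=\frac{1+O(\eta J)+o(1)}{1+(1-\theta)J}.$$

PROOF. Put $d=d_t$ and $\chi=-d'/f_0$. Then $\chi^{(i)}=O(\lambda K^{i+1}/b)$ for $i=0,1,2$. We first show that, for all real $z$,

$$|E\chi'(u+z)-J|\le O(JK+1)|z|+o(1), \tag{4.3}$$

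$$E\{u+z+\chi(u+z)\}^2\le1+J+O(\eta J)+o(1)+O(|z|+K^2z^4). \tag{4.4}$$

Two integrations by parts give

$$E\chi'(u+z)=\int\chi'(x)d(x-z)\,dx-\int d(x)\Big\{\frac{f_0'(x-z)}{f_0(x)}\Big\}'dx.$$

The first integral equals $J$ at $z=0$, and its Lipschitz constant is at most $\sup|\chi''|\int|d|=O(JK)$. The second is $O(\lambda L)=o(1)$ for $|z|\le\frac12$. For every $z$ it is $O(\lambda/b)\int(|f_0'|+|f_0''|)=O(1)$. This proves (4.3).

For (4.4), note that $E(u+z)^2\le1+\eta J+z^2$. If $|z|\le\frac12$, then $E\chi(u+z)^2\le(1+O(\eta))(1+O(|z|))J$. In the same range, by (4.1),

$$\begin{aligned}E(u+z)\chi(u+z)&=\int x\chi(x)d(x-z)\,dx+\int d(x)\Big\{\frac{xf_0(x-z)}{f_0(x)}\Big\}'dx\\&=O(JL/K)+O(\lambda L^2)=O(\eta J)+o(1).\end{aligned}$$

If $|z|>\frac12$, use the fact that $\chi^2$ and $|x\chi|$ are $O(K^2)$. This proves (4.4).

Drop the primes on $n$ and $p$, which affects only the $o(1)$ terms. Compute least squares estimates $(\hat\alpha,\hat\gamma)$ from the first $n_1=\lfloor\theta n\rfloor$ observations. Put $\Delta=\gamma-\hat\gamma$ and $\delta^2=(\hat\alpha-\alpha)^2+|\Delta|^2$. Then

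$$E|\Delta|^2=\frac{\sigma^2p}{n_1-p-2},\qquad E\delta^4=O(p^2/n_1^2). \tag{4.5}$$

To see this, note that by rotation invariance $|\Delta|^2$ is $\sum_{i\le n_1}(u_i-\bar u)^2$ times an independent factor whose law does not depend on $F$. For standard normal errors, $|\Delta|^2$ is a ratio of independent chi-squares with $p$ and $n_1-p$ degrees of freedom. Under $f_t$ the sum of squares has mean $(n_1-1)\sigma^2$ and second moment $O(n_1^2)$, because $Eu^4=O(n_1)$. This gives the bounds for $\Delta$. Also $\hat\alpha-\alpha=\bar u+\bar x'\Delta$, with $\bar x$ independent of $\Delta$, so its fourth moment is $O(n_1^{-2})$.

Put $n_2=n-n_1$, $N=n_1+n_2(1+J)$, $r_i=y_i-\hat\alpha-x_i'\hat\gamma$ and

$$T^\circ=\hat\gamma+N^{-1}\sum_{i>n_1}x_i\{r_i+\chi(r_i)\}.$$

Let $E_1$ denote expectation given the first $n_1$ observations. Conditionally, $r_i=u_i+z_i$, where $z_i$ is normal, independent of $u_i$, and $E_1z_i^2=\delta^2$. Gaussian integration by parts gives

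$$N\,E_1(T^\circ-\gamma)=-\Delta\,\{n_1-n_2(E_1\chi'(r_n)-J)\}.$$

By (4.3), (4.5) and the choice of $K$, the $L^2$ norm of this vector is at most

$$(pn_1)^{1/2}\{\sigma+o(1)\}+O(JK+1)\,np/n_1\le(pn_1)^{1/2}\{1+O(\eta J)+o(1)\}.$$

By (4.4) and the Cauchy–Schwarz inequality, the conditional covariance of $NT^\circ$ has trace at most

$$n_2p\{1+J+O(\eta J)+o(1)+O(\delta+K^2\delta^4)\}.$$

By (4.5), $E(\delta+K^2\delta^4)\to0$. Adding the two contributions gives $E|T^\circ-\gamma|^2\le(p/N)\{1+O(\eta J)+o(1)\}$, and $N\sim n\{1+(1-\theta)J\}$. □

PROOF OF THEOREM 4.1. For a constant $C_{\eta,\theta}$ not depending on $J$ or $n$,

$$s_n\le C_{\eta,\theta}\,J\,(p/n^{\omega_\nu})^{(3\nu+2)/(2\nu)}\ \text{ in Case F},\qquad s_n\le C_{\eta,\theta}\,J\,(p^3/n)^{1/2}\ \text{ in Case U}. \tag{4.6}$$

Whenever (4.2) holds, Lemmas 4.2 and 4.3 give

$$v_n\bar I\le\frac{1+O(\eta J)}{1+(1-\theta)J}+o(1). \tag{4.7}$$

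For (i) use Case F, and for (ii) use Case U, along a subsequence on which the ratio in (4.6) is bounded. Take $\theta=\frac12$. Choose $\eta$ so small that the term $O(\eta J)$ in (4.7) is at most $J/4$; this choice does not depend on $J$. Then choose $J$ so small that (4.2) holds and every $f_t$ belongs to the class. Thus $\limsup v_n\bar I<1$.

Suppose $T_n$ satisfies (1.3). Put $W=T_n-\gamma$ and $A=H(p/n)^{1/2}$, with $H$ fixed. For every sign vector $t$, bound $R^*_{n',p'}(f_t,r)$ by $P\{|T^\circ-\gamma|>r\}$. Integrating (1.3) over $r$, and separately applying Markov's inequality, gives

$$E\min(|W|^2,A^2)\le(p/n)(v_n+o(1)),\qquad P\{|W|\ge A\}\le O(H^{-2})+o(1).$$

These bounds are uniform in $t$ and $\gamma$, so they also hold when the errors have density $q$. Apply Lemma A.2(b), and let $n\to\infty$ and then $H\to\infty$. This yields $\liminf v_n\bar I\ge1$, a contradiction.

For (iii), least squares has mean squared error $\sigma^2p/(n-p-2)$, while $\mathrm{MSE}^*(F)\ge p/(nI(F))$ by Lemma A.2(c). Its ratio is therefore at most $B+o(1)$.

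Conversely, use Case F with $\nu=2$, any $J<B-1$, and $\eta$ small enough for Lemma 4.1. By (4.6), $s_n\to0$. By Lemma A.2(c), every $T$ has $\mathrm{MSE}(T,f_t)\ge p/(n\bar I)$ for some sign vector $t$. For that $t$, Lemma 4.3 gives $\mathrm{MSE}^*(f_t)\le pv_n/n$. So the worst-case ratio is at least $1/(v_n\bar I)$. Use (4.7), and let $\eta\to0$, $\theta\to0$ and $J\uparrow B-1$. □

**5. Practical limitations.** The estimators search lists whose length may be exponential in $D_n$. They show what is statistically attainable, and we do not know whether a polynomial-time estimator can satisfy (1.3) over these classes. The results concern the whole slope vector under a random design with known covariance. They do not cover single coefficients or fixed designs, and necessity is proved only for Gaussian designs. Finally, the oracle in (1.3) has $o(n)$ fewer observations or $o(p)$ more regressors. This is what allows us to avoid any continuity assumption on $R^*$, and we do not claim that the allowance can be removed.

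## APPENDIX

**Two lower bounds on the risk.** The first is the minimax property of Pitman's estimator [Girshick and Savage (1951)], in the notation of Lemma 2.1.

LEMMA A.1. *If $F$ has a density, then*

$$1-R^*_{n,p}(F,r)\le E\Big[\mathbf 1\{X\text{ has full rank}\}\sup_{c\in\mathbf Q^p}P\{|\xi-c|\le r\mid X,e\}\Big].$$

PROOF. Fix an estimator $T$, condition on any auxiliary randomization, and average $P\{|T-\gamma|\le r\}$ over $\beta=(\alpha,\gamma)\in[-A,A]^{p+1}$.

If $X$ has a nonzero null vector, its slope part is nonzero. Along this direction the data stay fixed while $\gamma$ moves, so the conditional average tends to zero as $A\to\infty$.

Otherwise condition on $(X,e)$. Then $T$ is a function of the least squares estimate $z=\beta+\zeta$, where $\zeta$ has slope part $\xi$ and a density free of $\beta$. On $\{\|\zeta\|_\infty\le A^{1/2}\}$, change variables from $\beta$ to $z$. For fixed $z$, the event $|T-\gamma|\le r$ places $\xi$ in a fixed ball of radius $r$. The conditional average is therefore at most

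$$(1+A^{-1/2})^{p+1}\sup_cP\{|\xi-c|\le r\mid X,e\}+P\{\|\zeta\|_\infty>A^{1/2}\mid X,e\}.$$

By continuity in $c$, rational centers suffice. Let $A\to\infty$ and use dominated convergence. □

The second is a variant of the van Trees inequality [Gill and Levit (1995)].

LEMMA A.2. *Assume Condition X. Let $u$ have a density $q$ that is a finite mixture of densities $f^{\otimes n}$ with $I(f)<\infty$, and put $\bar I=n^{-1}\sum_iE(\partial_i\log q)^2$. Let $T$ be any estimator, $\alpha=0$ and $W=T-\gamma$. Then:*

(a) *$\inf_\gamma P\{|W|\le r\}\le8n\bar Ir^2/p$ for all $r>0$, if $p\ge4$.*

(b) *$(\inf_\gamma P\{|W|<A\})^2\le(n\bar I/p)\sup_\gamma E\min(|W|^2,A^2)$ for all $A>0$.*

(c) *$\sup_\gamma E|W|^2\ge p/(n\bar I)$.*

PROOF. Give $\gamma$ the prior $N(0,s^2I_p)$. The gradient in $\gamma$ of the joint log density is $-\gamma/s^2-\sum_ix_i\,\partial_i\log q(u)$. The $x_i$ are independent, centered and independent of $u$, so this gradient has $L^2$ norm at most $(pn\bar I)^{1/2}+p^{1/2}/s$. For a bounded Lipschitz vector field $V$, integration by parts in $\gamma$ gives

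$$E\operatorname{div}V(W)\le\{E|V(W)|^2\}^{1/2}\{(pn\bar I)^{1/2}+p^{1/2}/s\}.$$

In each application we let $s\to\infty$.

For (a), take $V(z)=z/(|z|^2+r^2)$. Then $\operatorname{div}V\ge(p-2)/(|z|^2+r^2)$ and $|V|^2\le1/(|z|^2+r^2)$. Hence
$$\frac{P\{|W|\le r\}}{2r^2}\le E\frac1{|W|^2+r^2}\le\frac{pn\bar I}{(p-2)^2}+o(1).$$

For (b), take $V(z)=z\min(1,A/|z|)$, for which $\operatorname{div}V\ge p\,\mathbf 1\{|z|<A\}$ almost everywhere. Part (c) follows from (b) and Markov's inequality on letting $A\to\infty$. □

## REFERENCES

BARBIER, J., KRZAKALA, F., MACRIS, N., MIOLANE, L. and ZDEBOROVÁ, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA* **116** 5451–5460.

BEAN, D., BICKEL, P. J., EL KAROUI, N. and YU, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA* **110** 14563–14568.

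BERAN, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2** 63–74.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

CHARIKAR, M., STEINHARDT, J. and VALIANT, G. (2017). Learning from untrusted data. *Proc. 49th ACM Symp. Theory of Computing* 47–60.

COMPTON, S. and SCHRAMM, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

DASGUPTA, S. and GUPTA, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* **22** 60–65.

FENG, O. Y., KAO, Y.-C., XU, M. and SAMWORTH, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

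GIRSHICK, M. A. and SAVAGE, L. J. (1951). Bayes and minimax estimates for quadratic loss functions. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 53–73.

GROSS, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97** 1061–1083.

GUPTA, S., LEE, J. C. H. and PRICE, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. 36th Conf. Learning Theory*.

GURUSWAMI, V. (2003). List decoding with side information. *Proc. 18th IEEE Conf. Computational Complexity* 300–309.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

KLAASSEN, C. A. J. (1978). Nonuniformity of the convergence of location estimators. Report SW 60/78, Mathematisch Centrum, Amsterdam.

LUGOSI, G. and MENDELSON, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* **22** 925–965.

PORTNOY, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Ann. Statist.* **13** 1403–1417.

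PORTNOY, S. and KOENKER, R. (1989). Adaptive L-estimation for linear models. *Ann. Statist.* **17** 362–381.

RITOV, Y. and BICKEL, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

SACKS, J. (1975). An asymptotically efficient sequence of estimators of a location parameter. *Ann. Statist.* **3** 285–298.

STEIN, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 187–196.

STONE, C. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

WANG, Q. and GAO, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

WU, Y., BOOS, D. D. and STEFANSKI, L. A. (2007). Controlling variable selection by the addition of pseudovariables. *J. Amer. Statist. Assoc.* **102** 235–243.

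YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
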